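# The Refined Random Coding Bound with Sparse Parity Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altuğ and Wagner proved that, above the critical rate, the random coding bound holds with a pre-factor $O(N^{-\beta})$. Here $N$ is the blocklength, $\beta=1/2$ in the singular case, $\beta=(1+\rho)/2$ otherwise, and $-\rho$ is the slope of the exponent. For every discrete memoryless channel, input distribution and rate covered by their theorem, we attain this pre-factor under maximum-likelihood decoding with codes specified by $O(N)$ parity checks of weight $O(\log N)$. A nonuniform input distribution requires an additional rule on the composition of the codewords. More generally, for all large $N$ and $d$, checks of weight at most $d$ achieve the pre-factor $O(N^{-\beta}e^{(1+O(1/d))\lambda})$, with $\lambda$ explicit. For binary-input symmetric channels we prove a matching lower bound, which determines the least check weight that preserves the pre-factor up to an additive constant. For all binary-input channels, at rates between the critical rate and capacity, logarithmic weight is necessary for codes of this form.

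## I. Introduction

Between the critical rate and capacity, the optimal error probability of a discrete memoryless channel (DMC) decays with the random coding exponent [1], [2]. Altuğ and Wagner [3] sharpened the achievability bound to
$$K\,N^{-\beta}e^{-NE_r(R,Q)}, \tag{1}$$
where $\beta$ depends on whether the channel is singular for the input distribution $Q$. Scarlett *et al.* [4] gave another proof, and Honda [5] found the exact asymptotics of the random coding error probability. For symmetric channels the order in (1) is optimal [6].

These achievability results draw exponentially many codewords independently. Finding pre-factors for structured codes, such as low-density parity-check (LDPC) codes, is suggested in [3] as a direction for further work. We strengthen (1) in that direction, with the following results.

1. Under the hypotheses of [3, Theorem 1], for all large $N$ and $d$, a code specified by checks of weight at most $d$ and a composition rule attains (1) multiplied by $e^{(1+K/d)\lambda}$. The quantity $\lambda$ is explicit and has order $Ng^d$, where $g<1$ unless the channel is noiseless on the support of $Q$. Hence weight $\log N/\log(1/g)+O(1)$ suffices for (1) itself.

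2. On a binary-input symmetric channel, between the critical rate and capacity, the best linear code with check weight at most $d$ has error probability
$$N^{-\beta}\exp\{-NE_r(R)+\lambda+O(1+\lambda/d)\},$$
uniformly in large $N$ and $d$.

3. On any binary-input channel, in the same range of rates, codes of this form with $d\le c\log N$ miss (1) by more than any polynomial factor, for some $c>0$.

Expurgated LDPC ensembles are known to approach the random coding exponent as their degrees grow [7]–[9]. The closest achievability result that we know is due to Liu and Effros [10, Theorem 2]. For rational $Q$ and check degree at least of order $\log N$, they obtain the exponent with a rate offset $O(\log N/N)$, which allows a polynomially *growing* pre-factor.

On the converse side, Gallager [7], Sason and Urbanke [11], and Wiechman and Sason [12] bound the gap to capacity in terms of the check weight. Our series for $\lambda$ is an analogue of the series in [12]. Error exponents of particular LDPC ensembles are bounded in [13] and computed by the nonrigorous cavity method in [14]. None of these results determines a pre-factor.

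## II. Notation, Definitions and Statement of the Results

### A. Notation

Alphabets are finite, vectors are bold, and logarithms are natural unless a base is shown. We write $\mathbb E[X;\mathcal A]$ for $\mathbb E[X1_{\mathcal A}]$. An $(N,R)$ code has length $N$ and at least $e^{NR}$ messages, and $\bar P_e$ is its average error probability under optimal decoding.

The letters $K$ and $c$ denote positive constants that may change between occurrences. They depend only on $W,Q,R$ and the labeling introduced below, never on $N$, $d$ or the code. "Large $d$ and $N$" means $d\ge d_0$ and $N\ge N_0$, for constants of the same kind.

We use the following consequence of the Berry–Esseen theorem. A sum of independent variables bounded by a constant, with total variance $\sigma^2$, lies in any given unit interval with probability at most $K/\sigma$.

### B. Definitions

Let $W$ be a DMC from $\mathcal X$ to $\mathcal Y$, and let $Q$ be an input distribution. Delete inputs and outputs of probability zero. Put
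$$E_o(r,Q)=-\log\sum_y\Big[\sum_xQ(x)W(y|x)^{1/(1+r)}\Big]^{1+r},\qquad E_r(R,Q)=\max_{0\le r\le1}\{E_o(r,Q)-rR\},$$
and $E_r(R)=\max_QE_r(R,Q)$. Let $R_{cr}(Q)$ be the derivative of $E_o(\cdot,Q)$ at $1$. The critical rate and capacity of $W$ are $R_{cr}$ and $C$. The hypothesis of [3, Theorem 1] is
$$R_{cr}(Q)<R<I(Q;W). \tag{2}$$
Under (2), the maximum defining $E_r(R,Q)$ is attained at a unique $\rho\in(0,1)$. We abbreviate $E_o=E_o(\rho,Q)$.

The pair $(Q,W)$ is *singular* if $W(y|x)=W(y|z)$ whenever both are positive. Set $\beta=1/2$ for singular pairs and $\beta=(1+\rho)/2$ otherwise.

Let $w(y)=\sum_xQ(x)W(y|x)^{1/(1+\rho)}$, and define
$$\imath(x,y)=\log\frac{W(y|x)^{1/(1+\rho)}}{w(y)},\qquad V(y)=e^{E_o}w(y)^{1+\rho},\qquad V(x|y)=Q(x)e^{\imath(x,y)}.$$
The joint distribution $V$ satisfies
$$Q(x)W(y|x)=e^{-E_o}V(x,y)e^{\rho\imath(x,y)},\qquad \mathbb E_V\,\imath=R. \tag{3}$$
The first identity follows by substitution. The second is the stationarity condition for $\rho$ [3, Appendix B]. The function $\imath$ is not constant on the support of $V$, since otherwise (3) would give $V=Q\times W$ and $R=I(Q;W)$.

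Fix an injective labeling $\phi=(\phi_1,\dots,\phi_b):\mathcal X\to\{\pm1\}^b$. For binary inputs we take $\mathcal X=\{\pm1\}$ and the identity labeling. A word has $n=Nb$ label positions $(i,l)$. A *check* is an equation
$$\chi_u(\mathbf x):=\prod_{(i,l)\in u}\phi_l(x_i)=s,\qquad s\in\{\pm1\},$$
and its *weight* is $|u|$. Checks are *independent* if the indicator vectors of their sets are linearly independent over $\mathbb F_2$.

**Definition 1.** Let $\sigma_Q^2$ be the variance of $\log Q(X)$ under $Q$. For $M>0$ put
$$\mathcal T=\{\mathbf x:|\log Q^N(\mathbf x)+NH(Q)|\le2\sigma_Q\sqrt N\},\qquad m(\mathbf x)=\lceil-\log_2(MQ^N(\mathbf x))\rceil.$$
A *$d$-sparse code* for $Q$ is a set
$$\mathcal C=\{\mathbf x\in\mathcal T:\ \chi_{u_j}(\mathbf x)=s_j\text{ for }0\le j\le m(\mathbf x)\},$$
for some $M$ and some checks $(u_j,s_j)$ of weight at most $d$. ◊

The code is the entire solution set, and there are no auxiliary variables. If $Q$ is uniform on $2^b$ letters, a nonempty $d$-sparse code is a coset of a binary linear code with check weight at most $d$.

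Finally, put $t_l(y)=\sum_xV(x|y)\phi_l(x)$ and
$$g_k=\frac1b\sum_{l,y}V(y)t_l(y)^{2k},\qquad g=g_1,\qquad \xi_d(r)=\sum_{k\ge1}\binom{1+r}{2k}g_k^d,$$
$$\bar m=\frac{N(H(Q)-R)}{\log2},\qquad \lambda=\bar m\,\xi_d(\rho). \tag{4}$$
For $0<r<1$ the coefficients of this series are positive and sum to $2^r-1$. Therefore
$$\tfrac12r(1+r)g^d\le\xi_d(r)\le(2^r-1)g^d,\qquad cNg^d\le\lambda\le KNg^d. \tag{5}$$

If $g=1$, the output determines the input. Then $\mathcal T$ itself, with trivial checks, is a zero-error code of rate above $R$ for large $N$. We assume $g<1$ from now on.

### C. Results

**Theorem 1.** Let $W$ be a DMC, and let $Q$ and $R$ satisfy (2). For all large $d$ and $N$ there is a $d$-sparse code for $Q$, with $\bar m+O(\sqrt N)$ checks and at least $2\lceil e^{NR}\rceil$ words, such that
$$\bar P_e\le KN^{-\beta}\exp\{-NE_r(R,Q)+(1+K/d)\lambda\}. \tag{6}$$
Its better half is an $(N,R)$ code whose maximal error probability satisfies the same bound. ◆

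The proof is in Section III. By (5), $\lambda$ is bounded when $g^d\le1/N$, which gives the following.

**Corollary 1.** Under (2), for large $N$, the bound (1) is attained by a $d$-sparse code whenever $d\ge\max\{d_0,\log N/\log(1/g)\}$. ◆

In particular, Theorem 1 contains the existence statements of [3, Theorem 1].

A binary-input channel is *symmetric* if $W(y|1)=W(\bar y|-1)$ for some involution $y\mapsto\bar y$. For such channels we take $Q$ uniform, which attains $E_r(R)$.

**Theorem 2.** Let $W$ be binary-input and symmetric, and let $R_{cr}<R<C$. For all large $d$ and $N$, every $(N,R)$ code whose words satisfy $k$ independent checks of average weight at most $d$ has
$$\bar P_e\ge cN^{-\beta}\exp\{-NE_r(R)+(1-K/d)\,k\,\xi_d(\rho)\}. \tag{7}$$
The code need not be linear. ◆

The proof is in Section IV.

**Corollary 2.** In the setting of Theorem 2, let $P^*(N,R,d)$ be the least $\bar P_e$ among linear $(N,R)$ codes having a parity-check matrix with row weights at most $d$. Uniformly in large $d$ and $N$,
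$$\log P^*(N,R,d)=-NE_r(R)-\beta\log N+\lambda+O(1+\lambda/d). \tag{8}$$
Consequently, $P^*(N,R,d_N)=O(N^{-\beta}e^{-NE_r(R)})$ if and only if $d_N\ge\log N/\log(1/g)-O(1)$. ◆

*Proof.* By symmetry, the coset given by Theorem 1 has the same error probability as its linear code. For the lower bound, select a basis among the rows, and add checks of weight one until there are $\lfloor\bar m\rfloor$ independent checks. This splits the code into cosets of size at least $e^{NR}$, one of which has no larger average error probability. Apply Theorem 2 to that coset. The last assertion follows from (5), (8) and monotonicity in $d$. ∎

**Theorem 3.** Let $W$ be any binary-input channel, let $R_{cr}<R<C$, and let $Q$ be any distribution with full support. There is $c>0$ such that, for large $N$, every $d$-sparse $(N,R)$ code for $Q$ with $d\le c\log N$ has
$$\bar P_e\ge\exp\{-NE_r(R)+N^{3/4}\}.\qquad ◆$$

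The proof is in Section V.

**Remark 1.**

(i) Formula (8) gives $P^*$ up to a constant factor whenever $\lambda=O(\log N)$, that is, whenever the pre-factor is at most polynomial.

(ii) For the binary symmetric channel, $g=(1-2\delta_R)^2$, where $\delta_R<1/2$ has binary entropy $\log2-R$, and $\xi_d(\rho)\sim\frac12\rho(1+\rho)g^d$. For the erasure channel, $g=R/\log2$ and $\xi_d(\rho)=(2^\rho-1)g^d$. In both cases $\log N/\log(1/g)$ depends on the rate but not on the noise level.

(iii) We do not claim that $\lambda$ is optimal beyond binary-input symmetric channels. We also make no claim about the best constant $K$ or about iterative decoding. ◊

## III. Proof of Theorem 1

### A. Overview

As in [1] and [3], we declare an error when $S=\sum_i\imath(x_i,y_i)$ is below a threshold and use the union bound otherwise. The shift of this threshold by $\frac12\log N$ is taken from [3]. A sparse check can be partly predicted from the channel output, so it does not remove exactly half of the likely competitors. We therefore add to the threshold a random correction $F$ that accounts for these predictions.

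The layers in our ensemble are Gallager's [7], and expurgation by minimum distance follows [7]–[9]. Intersecting cosets with typical sets is a known shaping method [15]. Letting the number of checks depend on the composition comes from variable-rate Slepian–Wolf coding [16].

We may assume $d\le\log^2N$. Indeed, for larger $d$ we can use weight $\lfloor\log^2N\rfloor$, for which $\lambda\le1$.

On the support of $V$ let $\theta(x,y,l)=\phi_l(x)t_l(y)$. Let $t_*$ be the largest value of $|t_l(y)|$ that is less than $1$. If $|t_l(y)|=1$, then $\theta=1$. Thus every product of values of $\theta$ lies in $[-t_*,1]$.

Take $(X,Y)\sim V$ and $l$ uniform. Conditioning on $(Y,l)$ gives $\mathbb E\theta^{2k-1}=\mathbb E\theta^{2k}=g_k$. For a product $\Theta$ of $d$ independent copies, the binomial series then gives
$$\mathbb E\Theta=\mathbb E\Theta^2=g^d,\qquad \mathbb E(1+\Theta)^r=1+\xi_d(r). \tag{9}$$

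### B. The ensemble

Set $M=32\lceil e^{NR}\rceil$. On $\mathcal T$,
$$m(\mathbf x)=\bar m+O(\sqrt N),\qquad \tfrac12MQ^N(\mathbf x)\le2^{-m(\mathbf x)}\le MQ^N(\mathbf x). \tag{10}$$
Let $m_-=\min_{\mathcal T}m(\mathbf x)$ and $n_1=\lceil n/d\rceil$.

A *layer* is obtained by ordering the $n$ label positions at random and cutting them into $n_1$ blocks of size $d$, the last possibly shorter. The sets $u_1,\dots,u_{4n_1}$ are the blocks of four independent layers. For each $j>4n_1$ we independently sample $d$ uniform positions with replacement, and $u_j$ consists of those sampled an odd number of times. Put $J=\{4n_1+1,\dots,m_-\}$. For large $d$ and $N$,
$$\bar m/2\le|J|\le\bar m+K\sqrt N.$$

**Lemma 1.** There is a constant $\delta\in(0,1/2)$ such that the following hold for large $d$ and $N$.

(i) With probability at least $1/2$, every nonempty set that meets each of $u_1,\dots,u_{m_-}$ evenly has more than $\delta n$ elements.

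(ii) A fixed set of $\omega n$ positions, with $\delta/2\le\omega\le1-\delta/2$, meets all blocks of a layer evenly with probability at most $K2^{-n_1}(1+|1-2\omega|^d)^{n_1}$. ◆

The proof is in Appendix A.

Let $\mathcal G$ be the event in (i). The sets that meet all of $u_1,\dots,u_{m_-}$ evenly are closed under symmetric difference. On $\mathcal G$, therefore, at most one of them has more than $(1-\delta/2)n$ elements. Let $u_0$ be a single position of that set, or an arbitrary single position if there is no such set. Choose the signs $s_j$, $j\ge0$, independently and uniformly.

On $\mathcal G$, distinct codewords differ in a fraction $\omega\in[\delta/2,1-\delta/2]$ of their label positions.

Let $\mathcal E$ be the sum of the error probabilities of all codewords, with ties counted as errors. It suffices to prove
$$\mathbb E[\mathcal E;\mathcal G]\le M\bar p, \tag{11}$$
where $\bar p$ has the form of the right side of (6).

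To see this, note that $Q^N(\mathcal T)\ge3/4$ by Chebyshev's inequality. Given the sets $u_j$, a word of $\mathcal T$ belongs to $\mathcal C$ with probability $2^{-m(\mathbf x)-1}$. By (10), the conditional mean of $|\mathcal C|$ is at least $3M/16$. Hence (11) implies
$$\mathbb E\Big[|\mathcal C|-\frac M{16}-\frac{\mathcal E}{32\bar p};\ \mathcal G\Big]\ge\frac M{16}-\frac M{32}>0.$$
Some code thus has $|\mathcal C|\ge M/16$ and average error probability at most $32\bar p$. Markov's inequality gives the statement about its better half.

### C. Splitting the error event

Call $(\mathbf x,\mathbf y,\mathbf z)$ *admissible* if the following hold:

- $\mathbf x,\mathbf z\in\mathcal T$;
- $W^N(\mathbf y|\mathbf z)\ge W^N(\mathbf y|\mathbf x)>0$;
- the labels of $\mathbf x$ and $\mathbf z$ differ in a fraction $\omega\in[\delta/2,1-\delta/2]$ of the positions.

For such a triple, $S'=\sum_i\imath(z_i,y_i)$ is at least $S$. Given the sets $u_j$ and the event $\mathbf x\in\mathcal C$, the probability that $\mathbf z\in\mathcal C$ is at most
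$$2^{-m(\mathbf z)}\Pi\le MQ^N(\mathbf z)\Pi,\qquad \Pi=\prod_{j=1}^{\min\{m(\mathbf x),m(\mathbf z)\}}\big(1+\chi_{u_j}(\mathbf x)\chi_{u_j}(\mathbf z)\big).$$

For $j\in J$, let $\Theta_j$ be the product of $\theta(x_i,y_i,l)$ over the $d$ sampled positions, counted with multiplicity. Define
$$F=\sum_{j\in J}\log(1+\Theta_j),\qquad \mu(x,y,z)=V(x,y)V(z|y).$$

Fix a real $\tau$. Bound the conditional error probability by $1$ when $S\le\tau+F$, and by the union bound otherwise. Using (3), (10) and $Q^N(\mathbf z)=V^N(\mathbf z|\mathbf y)e^{-S'}$, we obtain $\mathbb E[\mathcal E;\mathcal G]\le M(P_1+P_2)$, where
$$P_1=e^{-NE_o}\,\mathbb E_V\big[e^{\rho S};\ S\le\tau+F,\ \text{an admissible }\mathbf z\text{ exists}\big],$$
$$P_2=Me^{-NE_o}\,\mathbb E_\mu\big[e^{\rho S-S'}\Pi;\ S>\tau+F,\ \text{admissible}\big].$$
In these expectations the letters are i.i.d. and independent of the checks. The restriction to $\mathcal G$ has been dropped.

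The *deviation* of a sequence of type $\nu$ from a distribution $P$ is $\max_a|\nu(a)/P(a)-1|$, taken over the support of $P$.

**Lemma 2.** Let $A_1,\dots,A_N$ be i.i.d. with a fixed finitely supported law $P$, and let $\epsilon$ be their deviation from $P$. Suppose the values of $f$ on the support affinely span $\mathbb R^h$. There are $\gamma,K>0$, depending only on $P$ and $f$, such that every unit cube $\mathcal B$ satisfies
$$\mathbb E\Big[e^{\gamma N\epsilon^2};\ \sum_if(A_i)\in\mathcal B\Big]\le KN^{-h/2}.\qquad ◆$$

The proof is in Appendix B.

The lemma applies to $S$ with $h=1$, under both $V$ and $\mu$. For nonsingular pairs it also applies to $(S,S')$ with $h=2$. Indeed, if $W(y|x)$ and $W(y|z)$ are positive and distinct, the letters $(x,y,x)$, $(x,y,z)$ and $(z,y,z)$ give affinely independent values. Fix one $\gamma$ that works in all these cases.

### D. Averaging over the checks

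Let $\epsilon_2$ be the deviation of $(\mathbf x,\mathbf y)$ from $V$, and $\epsilon_3$ that of $(\mathbf x,\mathbf y,\mathbf z)$ from $\mu$.

**Lemma 3.** For large $d$ and $N$ there are $\lambda'=(1+K/d)\lambda$ and numbers $p_v\ge0$, $v\in\mathbb Z$, with $\sum_vp_v\le K$, such that every admissible triple satisfies
$$\mathbb E[e^{\rho F};\ v\le F<v+1]\le p_v\,e^{\lambda'+\gamma N\epsilon_2^2}, \tag{12}$$
$$\mathbb E[e^{(\rho-1)F}\Pi;\ v\le F<v+1]\le p_v\,e^{\lambda'+\gamma N\epsilon_3^2}. \tag{13}$$
These expectations are over the checks only. ◆

*Proof.* We first prove (13). Let $\nu$ be the type of the triple and $\epsilon=\epsilon_3$. At a uniform label position consider $\theta$ and $\zeta=\phi_l(x_i)\phi_l(z_i)$. Let $(\Theta,Z)$ be the componentwise product of $d$ independent copies of $(\theta,\zeta)$. For $\rho/2\le r\le(1+\rho)/2$ put
$$B(r)=\mathbb E_\nu[(1+\Theta)^{r-1}(1+Z)].$$
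Under $\mu$, the conditional mean of $\zeta$ given $(x,y,l)$ is $\theta$. By (9), replacing $\nu$ by $\mu$ therefore turns $B(r)$ into $1+\xi_d(r)$.

*Step 1: dependence on the type.* Since $\Theta\ge-t_*$,
$$(1+\Theta)^{r-1}(1+Z)=1+Z+(r-1)(\Theta+\Theta Z)+\mathrm{rem},\qquad|\mathrm{rem}|\le K\Theta^2. \tag{14}$$
Each of $\zeta$, $\theta$ and $\theta\zeta$ has mean $g$ under $\mu$, and mean within $\epsilon$ of $g$ under $\nu$. Also, pointwise,
$$|\nu^{\otimes d}-\mu^{\otimes d}|\le((1+\epsilon)^d-1)\mu^{\otimes d}.$$
Passing from $\mu$ to $\nu$ thus changes the mean of each term in (14) by at most $K((g+\epsilon)^d-g^d)$.

Admissibility gives a second estimate. Where $\zeta=-1$, both label values are compatible with $y_i$, so $|\theta|\le t_*$. Hence both $\mathbb E_\nu|\theta|$ and $|\mathbb E_\nu\zeta|=|1-2\omega|$ are at most $\vartheta=1-\delta(1-t_*)/2<1$. By (14), $B(r)\le1+K\vartheta^d$.

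With $\Delta=\min\{(g+\epsilon)^d-g^d,\vartheta^d\}$, we have shown that
$$B(r)\le1+\xi_d(r)+K\Delta,\qquad|1-2\omega|^d\le g^d+\Delta. \tag{15}$$

For any fixed $\gamma'>0$ and all sufficiently large $d$,
$$\Delta\le g^d/d+\gamma'\epsilon^2. \tag{16}$$
If $\epsilon\ge(1-g)/2$, this follows from $\Delta\le\vartheta^d$. Otherwise, Taylor's theorem gives
$$\Delta\le dg^{d-1}\epsilon+d^2\Big(\frac{1+g}2\Big)^{d-2}\epsilon^2,$$
and (16) follows from $dg^{d-1}\epsilon\le g^d/d+d^3g^{d-2}\epsilon^2$.

*Step 2: checks outside $J$.* These are independent of the checks in $J$. They consist of four layers and at most $K\sqrt N$ sampled checks. Each sampled check contributes a factor of mean $1+(1-2\omega)^d$ to $\Pi$. By Lemma 1(ii), (5) and (15), the product of all these factors has mean at most
$$K\exp\{K(N/d)(g^d+\Delta)\}\le K\exp\{K\lambda/d+KN\Delta\}. \tag{17}$$

*Step 3: checks in $J$.* Let $\mathbb P_r$ be the law under which these checks are independent, each tilted by $(1+\Theta)^{r-1}(1+Z)/B(r)$. Their contribution to the left side of (13) is at most
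$$e^{1-(r-\rho)v}B(r)^{|J|}\,\mathbb P_r\{v\le F<v+1\}.$$
By (9), $\xi_d''(r)\le Kg^d$. With $\bar F=\bar m\xi_d'(\rho)$, it follows that
$$|J|\,\xi_d(r)\le\lambda+(r-\rho)\bar F+K(r-\rho)^2\lambda+K\lambda/d.$$
Choose $r=\rho+\eta\operatorname{sgn}(v-\bar F)$, where $\eta=\min\{\rho,1-\rho\}/(2\sqrt{1+\lambda})$. Use (15)–(17) with $\gamma'$ small enough. The left side of (13) is then at most
$$K e^{\lambda'+\gamma N\epsilon^2/2}\,e^{-\eta|v-\bar F|}\,\mathbb P_r\{v\le F<v+1\}. \tag{18}$$

*Step 4: the probability in (18) is at most $K\eta e^{\gamma N\epsilon^2/2}$.* This is trivial if $\lambda\le1$. If $\epsilon>1/d$, then $\lambda\le\gamma N/d^2\le\gamma N\epsilon^2$ for large $d$. So $e^{\gamma N\epsilon^2/2}\ge\sqrt{1+\lambda}$, and the claim holds again.

In the remaining case, $\nu^{\otimes d}\ge\mu^{\otimes d}/4$ and $B(r)\le K$. The law of $\Theta_j$ under $\mathbb P_r$ therefore dominates a constant multiple of the law of $\Theta$ in (9). The variance of $\log(1+\Theta_j)$ is then at least $c(g^d-g^{2d})$, and that of $F$ is at least $c\lambda$. The Berry–Esseen bound proves the claim.

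This establishes (13) with $p_v=K\eta e^{-\eta|v-\bar F|}$, and these numbers have bounded sum.

For (12), use the type of $(\mathbf x,\mathbf y)$, with $V$ in place of $\mu$ and $B(r)=\mathbb E_\nu(1+\Theta)^r$. The expansion $(1+\Theta)^r=1+r\Theta+O(\Theta^2)$ replaces (14). The bound $\mathbb E_\nu|\theta|\le\vartheta$ still holds, because an admissible $\mathbf z$ exists. Step 2 is not needed, and Steps 3 and 4 apply with the tilt $(1+\Theta)^r/B(r)$. ∎

### E. Completion of the proof

Split $P_1$ according to $v=\lfloor F\rfloor$. By (12),
$$P_1\le e^{-NE_o+\rho\tau+\lambda'}\sum_vp_v\,\mathbb E_V\big[e^{\gamma N\epsilon_2^2+\rho(S-\tau-v)};\ S-\tau-v\le1\big].$$
Apply Lemma 2 on unit intervals and sum the geometric series. This gives
$$P_1\le KN^{-1/2}e^{-NE_o+\rho\tau+\lambda'}.$$

In the same way, (13) gives
$$P_2\le KMe^{-NE_o+(\rho-1)\tau+\lambda'}\sum_vp_v\,\mathbb E_\mu\big[e^{\gamma N\epsilon_3^2-(1-\rho)(S-\tau-v)-(S'-S)};\ S'\ge S>\tau+v\big].$$
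By Lemma 2, the last expectation is at most $KN^{-1/2}$ in all cases, and at most $KN^{-1}$ for nonsingular pairs.

Take $\tau=NR$ for singular pairs and $\tau=NR-\frac12\log N$ otherwise. Both $P_1$ and $P_2$ are then at most $KN^{-\beta}e^{-NE_r(R,Q)+\lambda'}$. This proves (11), and hence the theorem. ∎

## IV. Proof of Theorem 2

### A. Overview

The starting point is Gallager's observation [7] that sparse checks remain biased at the channel output. We must convert this bias into a lower bound without losing a power of $N$, however the checks overlap. Correlation inequalities handle the overlaps. In the nonsingular case we increase the noise continuously and count exits from the decoding region. This count is related to the Margulis–Russo formula, which was applied to decoding regions in [17].

We may assume $d\le\log^2N$. For larger $d$ we have $k\xi_d(\rho)\le1$, and it suffices to run the proof with no checks and $d=d_0$. Let $M\ge e^{NR}$ now denote the number of messages, and let $d_j=|u_j|$. Independence implies $k\le N$.

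Split each fixed point of the involution into two equally likely outputs. This changes neither the error probabilities nor the quantities in (7). An output can then be written as $(a,y)$ with $y\in\{\pm1\}$, and
$$V(a,y|x)=\pi(a)\frac{1+t_axy}2,\qquad \imath=\log(1+t_axy),\qquad g_h=\sum_a\pi(a)t_a^{2h},$$
where $0\le t_a\le1$. We call $a$ the state. Since $R_{cr}<C$, we have $0<g<1$. The channel is singular exactly when every $t_a$ is $0$ or $1$.

Fix an optimal deterministic decoder. By (3),
$$\bar P_e=e^{-NE_o}\,\mathbb E[e^{\rho S};\ \text{error}], \tag{19}$$
where a uniform message is sent through the channel $V(\cdot|x)$.

### B. The singular case

Here $R=g\log2$ and $\xi_d(\rho)=(2^\rho-1)g^d$. Under $V$, each position is unerased with probability $g$. Let $\mathrm{Bin}(v)$ be the probability of exactly $v$ unerased positions. On that event, $S=v\log2$.

Order the positions at random, and let $J_v$ count the checks contained in the first $v$ positions. If exactly these positions are unerased, the codewords have at most $2^{v-J_v}$ distinct restrictions to them. The conditional error probability is therefore at least $1/2$ whenever $v\le v_0+J_v$, where $v_0=\lfloor Ng\rfloor-1$.

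Let $j_1=\lfloor N/d^5\rfloor$ and $J^*=\min\{J_{v_0},2j_1\}$. Since $J_v$ is nondecreasing, $v=v_0+J^*$ satisfies this condition. Stirling's formula gives
$$\mathrm{Bin}(v_0+j)\ge cN^{-1/2}e^{-Kj^2/N}\ge cN^{-1/2}2^{-j/d},\qquad0\le j\le2j_1.$$
With $r=\rho-1/d$, (19) now implies
$$\bar P_e\ge cN^{-1/2}e^{-NE_r(R)}\,\mathbb E\,2^{rJ^*}. \tag{20}$$

Let $\varphi(j)=2^{rj}$ for $j\le j_1$, continued along its tangent beyond $j_1$. This function is increasing and convex. For $0\le j\le N$ and large $N$, it satisfies $\varphi(j)\le2^{r\min\{j,2j_1\}}$.

Let $v'$ be an independent binomial variable with parameters $N$ and $g'=g(1-d^{-2})$. By Hoeffding's inequality,
$$\mathbb E\,2^{rJ^*}\ge\mathbb E\varphi(J_{v'})-2^{2j_1}e^{-cN/d^4}\ge\mathbb E\varphi(J_{v'})-\tfrac14. \tag{21}$$
Each position is among the first $v'$ independently with probability $g'$. Thus $J_{v'}$ is a sum of increasing indicators with means $(g')^{d_j}$.

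By convexity in $d_j$,
$$\sum_j\log\big(1+(2^r-1)(g')^{d_j}\big)\ge\ell:=k\log\big(1+(2^r-1)(g')^d\big)\ge(1-K/d)k\xi_d(\rho).$$
Discard checks until the sum on the left lies in $[\ell,\ell+1]$. This can only decrease $J_{v'}$.

Harris's inequality [18] states that increasing functions of independent variables have nonnegative covariance. Replace one indicator $I$ by an independent copy, and let $Y$ be the sum of the others. The mean of $\varphi$ decreases by
$$\operatorname{Cov}\big(I,\varphi(Y+1)-\varphi(Y)\big)\ge0.$$
Repeating this standard comparison gives $\mathbb E\varphi(J_{v'})\ge\mathbb E\varphi(J'')$, where $J''$ is a sum of independent indicators with the same means.

Under the tilt $2^{rJ''}$, the mean of $J''$ is at most $K(\ell+1)\le j_1/2$. By Markov's inequality,
$$\mathbb E\varphi(J'')\ge\tfrac12\mathbb E\,2^{rJ''}\ge\tfrac12e^\ell.$$
Together with (20) and (21), this proves (7).

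### C. The nonsingular case with fixed states

Call a state sequence $\mathbf a$ *typical* if its deviation from $\pi$ is at most $K/\sqrt N$, with $K$ chosen so that this has probability at least $1/2$. Fix such a sequence. Write $t_i=t_{a_i}$ and $\mathcal I=\{i:0<t_i<1\}$, so that $|\mathcal I|\ge cN$.

Let $\mathbf x_w$ be the codeword of message $w$. The decoding regions $D_w$ partition $\{\pm1\}^N$. Given $\mathbf a$, the law of the message and output is
$$P_0(w,\mathbf y)=M^{-1}2^{-N}e^S.$$
We seek a lower bound on $U=\mathbb E_0[e^{\rho S};\mathbf y\notin D_w]$. The mean $\bar S=\mathbb E_0S$ satisfies $|\bar S-NR|\le K\sqrt N$.

For $|\eta|\le1/2$ define, on the support of $P_0$,
$$P_\eta=P_0\,e^{\eta(S-\bar S)-\Gamma(\eta)},$$
where $\Gamma$ normalizes. Under $P_\eta$ the message is uniform. Given the message, the signs $x_{w,i}y_i$ are independent, with means
$$t_i(\eta)=\tanh\big((1+\eta)\operatorname{artanh}t_i\big)\quad(i\in\mathcal I),\qquad t_i(\eta)=t_i\quad(i\notin\mathcal I).$$
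Since $\Gamma''(\eta)=\operatorname{Var}_\eta S\ge cN$, we have $\Gamma(\eta)\ge cN\eta^2$.

*Step 1: a test function.* Put $\eta_0=d^{-2}$, $r=\rho-\eta_0$ and $q=(1+\rho)/r$. Define
$$T_j=\prod_{i\in u_j}t_i(-\eta_0),\qquad\psi_r(T)=\frac{(1+T)^{1+r}+(1-T)^{1+r}}2,\qquad\ell(\mathbf a)=\sum_j\log\psi_r(T_j).$$
Uniformly for $0\le T\le1$ and $\rho/2\le s\le\rho$,
$$1+\tfrac12s(1+s)T^2\le\psi_s(T)\le2,\qquad|\partial_s\psi_s(T)|\le KT^2. \tag{22}$$
The bounds on $\psi_s$ follow from the binomial series. The derivative is bounded, even in $T$, smooth near $T=0$ and zero there, which gives the last bound.

Let $\ell_{\max}=N/d^{10}$. Discard checks if necessary so that the sum $\ell$ of $\log\psi_r(T_j)$ over the remaining ones satisfies
$$\min\{\ell(\mathbf a),\ell_{\max}\}-1\le\ell\le\ell_{\max}.$$
Using these checks, define
$$G(\mathbf y)=\prod_j(1+T_j\sigma_j)^r,\qquad\sigma_j=s_j\chi_{u_j}(\mathbf y).$$
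Write $\langle\cdot\rangle$ for the uniform average over $\{\pm1\}^N$. We claim that
$$\mathbb E_{-\eta_0}G\ge e^\ell,\qquad\langle G^q\rangle\le e^{(1+K/d^2)\ell},\qquad\max G\le e^{KN/d^5}. \tag{23}$$

For the first bound, write $(1+T_j\sigma_j)^r=A_j+B_j\sigma_j$ with $A_j,B_j\ge0$. Every codeword satisfies the checks, so $\sigma_j=\prod_{i\in u_j}x_{w,i}y_i$. For any family of checks, the mean of $\prod_j\sigma_j$ is the product of $t_i(-\eta_0)$ over the positions covered an odd number of times. This is at least $\prod_jT_j$, an elementary case of Griffiths' inequality. Expanding $G$ gives
$$\mathbb E_{-\eta_0}G\ge\prod_j(A_j+B_jT_j)=\prod_j\psi_r(T_j)=e^\ell.$$

Under the uniform law the $\sigma_j$ are independent and uniform. So $\langle G^q\rangle=\prod_j\psi_\rho(T_j)$, and (22) gives the second bound. The third follows from $\log G\le\sum_jT_j\le K\sqrt{N\ell}$.

*Step 2: counting exits.* Start with law $P_{\eta_0}$, and let $\eta$ decrease at unit speed to $-\eta_0$. Keep the message fixed, and flip each $y_i$, $i\in\mathcal I$, independently at rate $t_i'(\eta)/(2t_i(\eta))\le K$. The law at parameter $\eta$ is then $P_\eta$.

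Let $G_\eta(\mathbf y)$ be the expected final value of $G$, given that the output is $\mathbf y$ at parameter $\eta$. It does not depend on the message. The flips preserve the uniform law, so Jensen's inequality gives $\langle G_\eta^q\rangle\le\langle G^q\rangle$.

Every path starts outside $D_w$, ends inside $D_w$, or jumps out of $D_w$ at least once. Let $\mathbf y^i$ denote $\mathbf y$ with coordinate $i$ flipped. For $i\in\mathcal I$ we have $P_\eta(w,\mathbf y^i)\le KP_\eta(w,\mathbf y)$. Weight each path by its final value of $G$, and sum over its exits using the Markov property. This yields
$$\begin{aligned}e^\ell\le{}&e^{KN/d^5}\big(P_{\eta_0}\{\mathbf y\notin D_w\}+P_{-\eta_0}\{\mathbf y\in D_w\}\big)\\&+K\int_{-\eta_0}^{\eta_0}\sum_{i\in\mathcal I}\mathbb E_\eta\big[G_\eta(\mathbf y);\ \mathbf y\notin D_w,\ \mathbf y^i\in D_w\big]\,d\eta.\end{aligned} \tag{24}$$

*Step 3: estimating (24).* For a constant $B>0$ to be chosen, put
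$$\tau=NR-\tfrac12\log N-B-\ell/d,\qquad\Sigma=S-\tau.$$
Once $B\le\sqrt N$, we have $(\tau-\bar S)^2/N\le K(1+\ell/d^{12})$. Completing the square gives
$$P_\eta\le Ke^{\ell/d^2-cN\eta^2}e^{\eta\Sigma}P_0, \tag{25}$$
with $K$ independent of $B$.

For $|\eta|\le\eta_0$, apply the weighted arithmetic–geometric mean inequality with weights $(1+\eta)/(1+\rho)$ and $(\rho-\eta)/(1+\rho)$. It gives
$$e^{\eta\Sigma}G_\eta\le e^{\rho\Sigma}+e^{-\Sigma}G_\eta^{(1+\rho)/(\rho-\eta)}\le e^{\rho\Sigma}+e^{-\Sigma}(1+G_\eta^q).$$
The $P_0$-integral of the first term over the error event is $e^{-\rho\tau}U$. For fixed $i$, each $\mathbf y$ has exactly one message with $\mathbf y^i\in D_w$. Hence
$$\mathbb E_0[e^{-\Sigma}(1+G_\eta^q);\ \mathbf y^i\in D_w]\le\frac{e^\tau}M\langle1+G_\eta^q\rangle\le2e^{\tau-NR+(1+K/d^2)\ell}.$$
Sum over $i$ and integrate the Gaussian factor in (25). The last term of (24) is at most
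$$K\sqrt N\,e^{\ell/d^2-\rho\tau}U+Ke^{-B}e^{(1+K/d^2-1/d)\ell}.$$

For the other two terms use $e^{\eta_0\Sigma}\le1+e^{\rho\Sigma}$ and $e^{-\eta_0\Sigma}\le1+e^{-\Sigma}$, together with
$$\mathbb E_0[e^{-\Sigma};\mathbf y\in D_w]\le e^\tau/M\le1.$$
By (25), their total contribution to (24) is at most $Ke^{-cN/d^4}(3+e^{-\rho\tau}U)$ for large $d$.

Choose $B$ large, and then $N$ large. The terms that do not contain $U$ then sum to at most $e^\ell/2$. Solving for $U$ gives
$$U\ge cN^{-(1+\rho)/2}e^{\rho NR}\exp\big\{(1-2/d)\min\{\ell(\mathbf a),\ell_{\max}\}\big\}. \tag{26}$$

### D. Averaging over the states

Let $\mathbb P'$ and $\mathbb E'$ refer to the law of $\mathbf a$ conditioned on typicality, and put $\kappa=\rho(1+\rho)/2$.

Consider a check with $d_j\le2d$. Given the type of $\mathbf a$, its states are sampled without replacement. Their law dominates
$$(1-K/\sqrt N)^{2d}\pi^{\otimes d_j}\ge(1-1/d)\pi^{\otimes d_j}.$$
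Concavity of $\tanh$ gives $t_i(-\eta_0)\ge(1-\eta_0)t_i$. By (22) and concavity of the logarithm,
$$\mathbb E'\log\psi_r(T_j)\ge(1-K/d)f(d_j),\qquad f(v)=\mathbb E_{\pi^{\otimes v}}\log\Big(1+\kappa\prod_{i=1}^vt_{a_i}^2\Big).$$
We have both $f(v)\ge\kappa g^v/2$ and $f(v)\ge\kappa(g^v-g_2^v)$. Nonsingularity gives $g_2<g$.

Let $L(v)=g^d(1+(d-v)\log(1/g))$ be the tangent to $g^v$ at $d$. For large $d$:

- if $v<d/2$, then $f(v)\ge\kappa g^{d/2}/2\ge\kappa L(v)$;
- if $d/2\le v\le2d$, then $f(v)\ge(1-1/d)\kappa g^v\ge(1-1/d)\kappa L(v)$;
- if $v>2d$, then $L(v)<0$.

Thus every check satisfies $\mathbb E'\log\psi_r(T_j)\ge(1-K/d)\kappa\max\{L(d_j),0\}$. The average weight is at most $d$, and $\xi_d(\rho)\le\kappa g^d+g_2^d$. Therefore
$$\mathbb E'\ell(\mathbf a)\ge(1-K/d)k\xi_d(\rho).$$

Suppose $\mathbb P'\{\ell(\mathbf a)>\ell_{\max}\}\le1/N$. Since $\ell(\mathbf a)\le N$, truncation at $\ell_{\max}$ lowers its mean by at most $1$. By Jensen's inequality, the last exponential in (26) has mean at least $c\,e^{(1-K/d)k\xi_d(\rho)}$.

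Otherwise, that mean is at least $e^{\ell_{\max}/2}/N\ge e^{Ng^d}\ge e^{k\xi_d(\rho)}$. In both cases (19) and (26) give (7). ∎

## V. Proof of Theorem 3

*Few independent checks.* Since $R_{cr}<C$, some output $y_0$ has probability at least $w_0>0$ under both inputs. Fix $\alpha>0$ so small that $w_0^{2\alpha}\ge e^{-E_r(R)/2}$ and that, for large $N$, at most $e^{NR}/2$ words contain one of the two symbols fewer than $\lceil\alpha N\rceil$ times.

Suppose that the checks used on $\mathcal T$ have rank less than $\alpha N$. At least half of the codewords have $\lceil\alpha N\rceil$ disjoint pairs of positions carrying different symbols. For such a codeword, linear dependence gives a nonempty family of pairs that can be swapped without changing any check value. The result has the same composition, so it is another codeword.

The two likelihoods are equal if all swapped positions produce $y_0$. Uniform tie-breaking is optimal, so $\bar P_e\ge\frac14w_0^{2\lceil\alpha N\rceil}$. This exceeds the claimed bound.

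*Many independent checks.* The number $m(\mathbf x)$ varies by $O(\sqrt N)$ on $\mathcal T$. In the remaining case, therefore, all codewords satisfy a common family of at least $\alpha N/2$ independent checks.

Select checks from this family one at a time, so that each $u_j$ has a nonempty set $v_j$ of positions not covered earlier. This is possible while fewer than $\alpha N/2$ positions are covered. We obtain $k\ge\alpha N/(2d)\ge N/\log^2N$ checks.

We now use Haroutunian's change of channel [19]. Take a subcode of constant composition $P$ that contains at least a fraction $1/(N+1)$ of the words. Above the critical rate, $E_r(R)$ equals the sphere-packing exponent [20]. So there is a channel $U_0$ with $I(P;U_0)\le R$ and $D(U_0\|W|P)\le E_r(R)$. By convexity, the channel $U=(1-N^{-1/5})U_0+N^{-1/5}W$ satisfies
$$I(P;U)\le R+N^{-1/5},\qquad D(U\|W|P)\le(1-N^{-1/5})E_r(R). \tag{27}$$

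Let $q$ be the output law induced by $P$ and $U$. Let $\mathcal A_{\mathbf x}$ be the set of outputs satisfying
$$\log\frac{U^N(\mathbf y|\mathbf x)}{q^N(\mathbf y)}\le NI(P;U)+N^{3/5},\qquad\log\frac{U^N(\mathbf y|\mathbf x)}{W^N(\mathbf y|\mathbf x)}\le ND(U\|W|P)+N^{3/5}.$$
Both left sides have variance at most $KN$, uniformly in $P$ and $U$. Hence $U^N(\mathcal A_{\mathbf x}|\mathbf x)\ge1-KN^{-1/5}$.

Suppose $I(P;U)>R/2$. Then $P$ is bounded away from the point masses, and the rows of $U$ are bounded away from each other. Centering and scaling the indicator of a set that separates the rows gives $f:\mathcal Y\to[-1,1]$ with $\mathbb E_U[f(Y)|x]=\varepsilon x$. Here $\varepsilon>0$ is a constant, which we choose so that $\bar x=\mathbb E_PX$ also satisfies $|\bar x|\le1-\varepsilon$. Define
$$\Delta_j=s_j\prod_{i\in u_j\setminus v_j}f(y_i)\Big[\prod_{i\in v_j}f(y_i)-(\varepsilon\bar x)^{|v_j|}\Big].$$

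Under $U^N(\cdot|\mathbf x)$, for any codeword $\mathbf x$, the mean of $\Delta_j$ is at least $\varepsilon^{d+1}$. This is at least $\zeta:=N^{-1/20}$ if the constant $c$ in the theorem is small enough. Since $|\Delta_j|\le2$, the event $\mathcal B=\{\sum_j\Delta_j\ge k\zeta/2\}$ has probability at least $\zeta/4$.

Under $q^N$, the $\Delta_j$ are martingale differences. Azuma's inequality gives $q^N(\mathcal B)\le e^{-k\zeta^2/32}$.

If instead $I(P;U)\le R/2$, let $\mathcal B=\mathcal Y^N$.

In both cases $\mathcal A_{\mathbf x}\cap\mathcal B$ has probability at least $\zeta/8$ under $U$. Averaged over the subcode, the probability of correct decoding within this set is at most
$$(N+1)\exp\{N(I(P;U)-R)+N^{3/5}\}\,q^N(\mathcal B)\le\zeta/16.$$
Errors within the set thus have probability at least $\zeta/16$. Returning to $W$ and to the whole code, (27) gives
$$\bar P_e\ge\frac{\zeta}{16(N+1)}\exp\{-NE_r(R)+N^{4/5}E_r(R)-N^{3/5}\}.$$
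Since $E_r(R)>0$, the theorem follows. ∎

## Appendix A: Proof of Lemma 1

Let $\alpha(w)$ be the probability that a fixed set of $w$ positions meets every block of a layer evenly.

(i) If this happens, the set has a perfect matching in which each pair shares a block. There are at most $w^{w/2}$ matchings. For $w\le n/2$, placing the elements one at a time shows that a given matching has this property with probability at most $(2d/n)^{w/2}$. Hence $\alpha(w)\le(2wd/n)^{w/2}$.

The expected number of sets of size $w$ that meet all of $u_1,\dots,u_{m_-}$ evenly is
$$A_w=\binom nw\alpha(w)^4\Big(\frac{1+(1-2w/n)^d}2\Big)^{|J|}.$$
For $w\le n/(100d^2)$ we obtain $A_w\le(4ewd^2/n)^w\le9^{-w}$.

For all $w\le n/2$ we also have
$$A_w\le\exp\{w\log(en/w)-c_1\min(wd,n)\},$$
where $c_1>0$ does not depend on $d$. Choose $\delta<1/2$ so that $x\log(9e/x)\le c_1$ for $0<x\le\delta$. Take $d$ large enough that $\log(900ed^2)\le c_1d$. Then $A_w\le9^{-w}$ also for $n/(100d^2)<w\le\delta n$. The sum over $1\le w\le\delta n$ is at most $1/8$, which proves (i).

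(ii) Fix the blocks, and select each position independently with probability $\omega$. Let $\mathcal A$ be the event that every block contains an even number of selected positions, and let $Y$ be the total number selected. Then
$$\alpha(\omega n)=\Pr(\mathcal A)\,\frac{\Pr(Y=\omega n\mid\mathcal A)}{\Pr(Y=\omega n)}.$$
Ignoring the last block gives $\Pr(\mathcal A)\le2^{1-n_1}(1+|1-2\omega|^d)^{n_1}$. By Stirling's formula, the denominator is at least $c/\sqrt n$.

Choose at least $n/12$ disjoint triples, each inside a block. Condition on their parities and on all other positions. This determines whether $\mathcal A$ occurs. The counts in the triples remain independent. Each takes the two values $\{0,2\}$ or $\{1,3\}$, with probabilities bounded below in terms of $\delta$. The Berry–Esseen bound gives $\Pr(Y=\omega n\mid\mathcal A)\le K/\sqrt n$, which proves (ii). ∎

## Appendix B: Proof of Lemma 2

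Let the support of $P$ have $s$ letters. A type $\nu$ has probability at most $e^{-ND(\nu\|P)}$. If $\epsilon\le1/2$, Stirling's formula improves this by a factor $KN^{-(s-1)/2}$. Pinsker's inequality gives $D(\nu\|P)\ge4\gamma\epsilon^2$ for some $\gamma>0$. When $\epsilon>1/2$, half of this exponent supplies the same power of $N$. Thus every type has probability at most
$$KN^{-(s-1)/2}e^{-2\gamma N\epsilon^2}.$$

Choose $h+1$ letters whose values under $f$ are affinely independent. Given the counts of the other $s-h-1$ letters, the total length and the condition $\sum_if(A_i)\in\mathcal B$ leave at most $K$ choices for these $h+1$ counts.

Each letter count $N_a$ satisfies $N\epsilon^2\ge(N_a-NP(a))^2/N$. Summing $e^{-\gamma N\epsilon^2}$ over the permitted types therefore gives at most $KN^{(s-h-1)/2}$. Multiplying by $KN^{-(s-1)/2}$ proves the lemma. ∎
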